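# Gluing along Three Spins Makes Tractable Ising Models Exponentially More Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

Likhosherstov, Maximov and Chertkov showed that zero-field Ising models remain tractable when planar and $O(1)$-sized components are glued along at most three vertices. We ask whether this family describes new distributions, or whether a planar model with polynomially many hidden spins could do the same work. We construct $K_5$-minor-free models on $N$ spins that are not marginals, or limits of marginals, of planar zero-field models with fewer than $2^{\Omega(\sqrt N)}$ spins. The bound is unconditional and allows arbitrary real interactions. It also holds against $K_{33}$-minor-free models and, more generally, against models glued along at most two vertices. A planar construction with $2^{O(\sqrt N)}$ spins shows that the exponent is tight.

## 1 Introduction

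A zero-field Ising model $\mathcal I=\langle G,0,J\rangle$ consists of a simple graph $G$ on $N$ vertices and real interactions $J=(J_e)$. It gives a configuration $X\in\{\pm1\}^N$ the probability
$$\mathbb P(X)=\frac1Z\exp\Big(\sum_{e=\{v,w\}\in E(G)}J_ex_vx_w\Big).\tag{1}$$
The most probable configurations are its *ground states*.

Let $G'$ be a graph with $V(G')\supseteq V(G)$. Its additional vertices are *hidden spins*. We say that $G'$ *represents* $\mathcal I$ if (1) is a limit of marginals on $V(G)$ of zero-field models on $G'$. Exact marginals are a special case. The graph $G'$ need not contain any edge of $G$, and the vertices of $G$ may lie anywhere in it.

**Related work.** Planar zero-field models are tractable through perfect matchings [1, 2]. Likhosherstov, Maximov and Chertkov extended exact inference and sampling to planar and small components glued along pairs of vertices, which covers $K_{33}$-free graphs [3]. They then allowed triples, which covers $K_5$-free graphs [4]. Throughout, "free" means minor-free. The second family has unbounded genus and treewidth. However, these parameters describe the graph, and hidden spins can change them while preserving the distribution.

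With magnetic fields, hidden spins remove the restriction of planarity: the square grid simulates every spin model with polynomial overhead [5, 6]. Restricted and deep Boltzmann machines share this universality (see [7]). Lower bounds on the number of hidden units or states are known for restricted Boltzmann machines and for mixtures [8, 9]. We know of no earlier superpolynomial separation between planar zero-field models with hidden spins and the families of [3, 4].

**Contribution.** We prove that the worst-case size of a planar representation of a $K_5$-free model is $2^{\Theta(\sqrt N)}$. The lower bound is the main result. It holds against the whole family of [3], so the step from pairs to triples gives an exponential gain. Nonplanarity alone does not explain this gain, since every model on $K_{3,m}$ has a planar representation of size $O(m)$.

**Relation to other methods.** The algorithms of [4, 10, 11] replace whatever lies behind a three-vertex cut by a small planar gadget. This preserves the partition function but discards the spins behind the cut. Our theorem shows that keeping those spins can be exponentially expensive. The main tools are tight cut contractions [12] and Lovász's matching lattice theorem [13]. We also use the standard row-and-column argument for grids [14] and the domain-wall encoding [15].

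**Structure.** Section 2 states and proves the lower bound. Section 3 determines the cost of planar representation. Section 4 concludes. Two reduction lemmas are proved in the appendices.

## 2 Lower bound

We state the result in Subsection 2.1 and build the hard model in Subsection 2.2. Subsection 2.3 turns a small representation into a highly connected plane graph. Subsection 2.4 limits the information that its vertices can share, and Subsection 2.5 derives a contradiction to planarity.

### 2.1 Decompositions and the main result

Following [4], a *$c$-nice decomposition* writes a graph as a union of subgraphs indexed by the nodes of a tree, subject to two conditions.

1. For each tree edge, the unions of the subgraphs on its two sides meet only in the common vertices of the two adjacent subgraphs. This *attachment set* has at most three vertices.
2. Each subgraph either has at most $c$ vertices or is planar after all its attachment sets are completed to cliques.

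Fix $c\ge3$. Call a graph *pair-glued* if it has a $c$-nice decomposition whose attachment sets have at most two vertices. Planar graphs are pair-glued, and so are $K_{33}$-free graphs when $c\ge5$ [3].

**Theorem 1.** *There is $\gamma=\gamma(c)>0$ such that, for all large $N$, some $K_5$-free graph $G$ on $N$ vertices and some $J\in\{\pm1\}^{E(G)}$ have the following properties.*

1. *If the ground states of a pair-glued zero-field model, restricted to $V(G)$, are exactly the ground states of $\langle G,0,J\rangle$, then that model has at least $2^{\gamma\sqrt N}$ spins.*
2. *For all sufficiently large $\beta$, every pair-glued graph that represents $\langle G,0,\beta J\rangle$ has at least $2^{\gamma\sqrt N}$ vertices.*

Part 2 follows from part 1 and a standard fact about exponential families [16]: the support of a limit of zero-field models on a fixed graph is the ground-state set of a zero-field model on that graph. Suppose part 2 fails for arbitrarily large $\beta$. There are finitely many graphs below the size bound, so one of them works for a sequence $\beta\to\infty$. Along a subsequence, suitable models on this graph converge to a distribution whose marginal is uniform on the ground states of $\langle G,0,J\rangle$. Its support contradicts part 1.

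The rest of this section proves part 1.

### 2.2 The hard model

Start with the *core* $K_{3,m}$, with sides $a_1,a_2,a_3$ and $b_1,\dots,b_m$, where $m$ is odd. For each core edge, add an $n\times n$ grid, called a *patch*. Join one end of the core edge to every vertex of the first column, and the other end to every vertex of the last column. These ends are the *poles* of the patch. Call the resulting graph the *skeleton*.

For each skeleton edge $uv$, add two vertices $p,q$ and complete $\{u,v,p,q\}$ to a $K_4$, called a *gadget*. Put $J=-1$ on $uv$ and $pq$, and $J=+1$ on the other four edges. This defines $G$ and $J$, with $N=\Theta(mn^2)$.

Let *block* $j$ consist of the three core edges at $b_j$, their patches, and all their gadgets. Each block stays planar when the triangle $a_1a_2a_3$ is added, and different blocks meet only in these three vertices. Hence $G$ is $K_5$-free and has a $c$-nice decomposition into planar components.

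A gadget contributes $2-\frac12(x_u+x_v-x_p-x_q)^2$ to the exponent in (1). The set $A$ of ground states is therefore easy to describe. The skeleton spins are arbitrary, and each pair $(x_p,x_q)$ is a rearrangement of $(x_u,x_v)$.

We call the vertices of $G$ *terminals*. For the rest of this section we write spins as bits, use the name of a terminal for its bit, and add bits modulo 2. On $A$, every gadget satisfies $u+v+p+q=0$. For fixed $u$, the triple $(v,p,q)$ takes the values
$$(u,u,u),\qquad(u+1,u,u+1),\qquad(u+1,u+1,u).\tag{2}$$
In particular, no sum of one or two of its entries is constant.

If $u$ is a pole and $v$ is an adjacent grid vertex, we call $\{v,p,q\}$ a *spoke* at $u$. Its sum is $u$. A patch has $n$ spokes at each pole, one for each row.

Let $s$ be the number of spins of a model as in part 1, and put $k=\log_2(18s)$. We will choose a large constant $t\ge c^2$ and then a fixed odd $m>20t^2$. Assume, for a contradiction, that
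$$n>6tk.\tag{3}$$
Refuting (3) gives $s\ge2^{n/(6t)}/18$. This proves the theorem, since other values of $N$ are reached by adding isolated vertices.

For a set $T$ of terminals, form the vector that lists, for every gadget, the sum of its terminals in $T$. Call $T$ *thin* if this vector takes at most $2^k$ values on $A$. The complement of a thin set is thin.

**Lemma 1.** *Let $T$ be thin. For each patch, one of $T$ and its complement contains all but at most $2k$ of the spokes at each pole.*

*Proof.* Call a set *split* if it meets both $T$ and its complement. Regard each row or column as including the gadgets on its own edges.

A split row contains a split gadget, whose sum over $T$ is nonconstant. Gadgets in different rows vary independently. So at most $k$ rows are split, and likewise at most $k$ columns. An unsplit column meets every row, so all unsplit rows lie on the same side.

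With a pole fixed, its spokes vary independently. By (2), each split spoke gives a nonconstant entry of the vector. So at most $k$ spokes at that pole are split. Every unsplit spoke of an unsplit row lies on the side found above. ∎

We say that this side *stores* the patch. Disjoint thin sets cannot store the same patch. A thin set that does not store a patch meets at most $2k$ of its spokes at either pole.

### 2.3 Reduction to a brick or a brace

A *matching model* has the following ingredients:

- a 2-connected plane graph $F$ with additive edge weights, its set $\mathcal M$ of maximum-weight perfect matchings, and a reference perfect matching $M_0$;
- a *location* in $V(F)$ for each terminal;
- for each vertex $v$, an incident face $f_v$;
- for each vertex $v$ and edge $e$ at $v$, a nonempty set $A_{v,e}$ of bit assignments to the terminals located at $v$.

A *state* consists of a matching $M\in\mathcal M$, an assignment $\alpha_v\in A_{v,e}$ for each vertex $v$ and its matched edge $e$, and a bit $\sigma_f$ for each face. The face bits must satisfy
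$$\sigma_f+\sigma_{f'}=[e\in M]+[e\in M_0]\tag{4}$$
whenever $e$ separates $f$ from $f'$. Thus $M$ determines them up to a global flip. A terminal $\tau$ located at $v$ takes the value $\sigma_{f_v}+\alpha_v(\tau)$.

**Lemma 2.** *There is a matching model with at most $9s$ edges whose terminal values range over exactly $A$. The terminals located at any one vertex form a thin set that stores at most one patch.*

For a planar model, $F$ is the usual expanded dual graph and each terminal is a face bit. The sets $A_{v,e}$ account for components glued along pairs. The proof is in Appendix A.

The *data* of a set $S\subseteq V(F)$ are the matched edges and the assignments at its vertices. We use two properties repeatedly.

- **Locality.** If $S$ is connected, its data determine any sum of an even number of terminals and face bits at $S$. This follows from (4).
- **Splicing.** If two states use the same edges between $S$ and its complement, some state has the data of the first on $S$ and of the second elsewhere. Indeed, exchanging the matchings inside $S$ gives two perfect matchings with the same total weight, so both are optimal.

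Call $S$ *tight* if exactly one edge of each $M\in\mathcal M$ leaves it. A *piece* is a tight set such that both it and its complement are connected.

The terminals located in a piece form a thin set. To see this, take a face $f$ bordering an edge that leaves the piece. Consider the sum of a gadget's terminals inside the piece, and add $\sigma_f$ if their number is odd. By locality and the gadget relation, this bit is determined by the data on either side. By splicing, it depends only on the matched edge that leaves the piece. So the vector of sums takes at most $2\cdot9s=2^k$ values. We may therefore speak of the patches stored by a piece.

A connected multigraph $B$ is a *brick or brace* if every edge lies in a perfect matching, and no set $U$ with $3\le|U|\le|V(B)|-3$ is left exactly once by every perfect matching.

**Lemma 3.** *There is a partition of $V(F)$ into pieces, each storing fewer than half of the patches, with the following property. Let $B$ be obtained by contracting the pieces and deleting loops and edges unused by $\mathcal M$. Then either $B$ has four vertices, or $B$ is a brick or brace on at least six vertices whose perfect matchings are exactly the images of $\mathcal M$.*

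The proof is in Appendix B. From now on we identify vertices of $B$ with pieces, so that terminals are located at vertices of $B$. We use the following known result.

**Theorem 2** ([12, 13, 17])**.** *Let $B$ be a planar brick or brace on at least six vertices. Then $B$ is 3-connected. Moreover, every integer vector on $E(B)$ that sums to zero at each vertex is an integer combination of differences of perfect matchings.*

The exception in Lovász's lattice theorem is the Petersen graph, which planarity excludes.

### 2.4 Information shared between vertices

A vertex of $B$ *holds* a core spin if it stores a patch with that pole. The spin is then the sum of a spoke located at that vertex.

**Lemma 4.** *Two vertices of $B$ hold at most two core spins in common.*

*Proof.* Suppose $w$ and $w'$ both hold $u_1,u_2,u_3$. Put $\phi=(u_1+u_2,\,u_1+u_3)$, which takes four values. By locality and splicing, $\phi$ is a function of the matched edge at $w$, and also of the matched edge at $w'$. Call a state *direct* if it matches $w$ to $w'$.

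We first show that $\phi$ takes at most two values on states that are not direct. If $B$ has four vertices, then $w$ has at most two possible partners other than $w'$. Given the partner, splicing changes the edges at $w$ and $w'$ independently, so $\phi$ is constant.

Otherwise, write the indicator of one value of $\phi$ as a real linear function of the edges at $w$, and again as a function of the edges at $w'$. The difference vanishes on all perfect matchings. By Theorem 2 it vanishes on the kernel of the vertex–edge incidence matrix. Hence its coefficient on each edge $uv$ is $y_u+y_v$, for some real vector $y$.

These coefficients are zero on the connected graph $B-\{w,w'\}$. Fix a proper 2-coloring of a spanning tree of that graph. Then $y_v$ depends only on the color of $v$, and so does the coefficient of an edge $wv$. This holds for every value of $\phi$. The color of the partner of $w$ therefore determines $\phi$, as claimed.

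It follows that at least two values of $\phi$ occur only in direct states. In particular, $w$ and $w'$ are adjacent, and $B-\{w,w'\}$ is connected in the four-vertex case as well.

Let $E_1$ and $E_2$ be the sets of core edges whose patches are stored by $w$ and $w'$. Let $E_3$ be the remaining core edges. It is nonempty by Lemma 3. Let $D$ be the set of core vertices incident with both $E_1\cup E_2$ and $E_3$.

Each spin in $D$ has a spoke inside $\{w,w'\}$ and, by (3), a spoke outside it. For $u,u'\in D$, the sum $u+u'$ is thus determined by the data on either side. No matched edge leaves $\{w,w'\}$ in a direct state. By splicing, $u+u'$ is constant on direct states, and hence on all states with either of the two values of $\phi$ found above.

Core spins are arbitrary. So if $|D|\ge2$, then $D$ is a proper subset of $\{u_1,u_2,u_3\}$. Since $K_{3,m}$ is 3-connected, $E_3$ must be a single edge, say $u_1u_2$. The vertices $w,w'$ hold no fourth common spin, because we could then have chosen a triple omitting $u_1$.

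As $u_1$ and $u_2$ are adjacent, deleting $u_1,u_2,u_3$ leaves $K_{3,m}$ connected. Each remaining vertex has all its edges in $E_1$ or all in $E_2$. By connectivity this is the same set for all of them, say $E_1$. Then $E_2\subseteq\{u_1u_3,u_2u_3\}$. Only one of these pairs is a core edge, so $w'$ holds at most two spins, a contradiction. ∎

In the next two lemmas, $B$ has at least six vertices. Each piece and its complement are connected, so contracting a piece preserves the faces along the edges that leave it. Deleting an unused edge merges faces whose bits differ by a constant. Every face of $B$ thus has a bit $\sigma_f$, and (4) holds on $B$ up to constants.

For a set $Q$ of faces, write $\sigma(Q)=\sum_{f\in Q}\sigma_f$. We say that $Q$ *expresses* a function on states if that function differs from $\sigma(Q)$ by a constant. Sums of sets are symmetric differences. For $W\subseteq V(B)$, let $\Phi(W)$ be the set of faces incident with $W$, and let $\Lambda(W)$ be the space of functions expressed by subsets of $\Phi(W)$. Let $O$ be the set of faces of odd length.

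**Lemma 5.**

1. *Two sets of faces that express the same function are equal or differ by $O$.*
2. *If a set of terminals has constant sum, then the sum of those located at $w$ belongs to $\Lambda(w)$, for every vertex $w$.*

*Proof.* (1) Let $\sigma(Q)$ be constant, and let $D$ be any set of faces with $|D\cap O|$ even. The boundary of $D$ has even degrees and an even number of edges. Since $B$ is connected, this boundary is the reduction modulo 2 of a closed walk of even length. Alternating signs along the walk give an integer vector with zero vertex sums.

By Theorem 2, the boundary is a sum modulo 2 of differences of perfect matchings. The set of all faces is the difference between a state and its flip. Hence $D$ is a sum of differences of face vectors of states, and $|Q\cap D|$ is even. This holds for every $D$ orthogonal to $O$, so $Q\in\{\varnothing,O\}$.

(2) By locality, the partial sum at $w$ equals $h_w$ or $h_w+\sigma_f$, where $f\in\Phi(w)$ and $h_w$ is determined by the data of $w$. Splicing can replace these data by any others with the same edge leaving $w$. It leaves all other data and all face bits of $B$ unchanged. Since the total is constant, $h_w$ depends only on that edge. It is therefore a sum of indicators of edges at $w$, each of which lies in $\Lambda(w)$ by (4). ∎

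A *digon* is a face of length two. By 3-connectivity, parallel edges of $B$ form a consecutive bundle, and two vertices share at most two faces other than digons.

**Lemma 6.** *Let $Y,P_1,\dots,P_\ell$ be disjoint vertex sets with $|P_j|\le9$. If $g_j\in\Lambda(Y)\cap\Lambda(P_j)$ for each $j$, then $(g_1,\dots,g_\ell)$ takes at most $2(72\ell)^{|Y|}$ values.*

*Proof.* Express $g_j$ by $Q_j\subseteq\Phi(Y)$ and by $Q'_j\subseteq\Phi(P_j)$. Lemma 5(1) gives
$$Q_j=\big(Q'_j\cap\Phi(Y)\big)+\epsilon_j\big(O\cap\Phi(Y)\big),\qquad\epsilon_j\in\{0,1\}.$$
The second term involves a single bit, which accounts for the factor 2. Split the first term into sets $Q_{jw}\subseteq\Phi(w)\cap\Phi(P_j)$, one for each $w\in Y$. It suffices to show that $(\sigma(Q_{jw}))_j$ takes at most $72\ell$ values for each $w$.

The matched edge at $w$ determines the face bits around $w$ up to a flip. Moving it to the next edge changes only the face between the two. At most $18\ell$ faces other than digons are common to $w$ and $\bigcup_jP_j$. They cut the edges around $w$ into at most $18\ell$ arcs.

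Each bundle from $w$ to a vertex of some $P_j$ is one of these arcs, and its digons affect only coordinate $j$. On every other arc, no coordinate varies. Allowing for the flip, each arc gives at most four values. ∎

### 2.5 Finding a $K_{33}$ minor

We now complete the proof of Theorem 1.

**1. Spokes with disjoint locations.** We choose $t$ blocks, and a spoke at $b_j$ for each chosen block $j$, so that different spokes have disjoint sets of locations.

Proceed greedily, and let $U$ be the set of at most $3t$ vertices used so far. A vertex that stores all three patches of a block holds $a_1,a_2,a_3$. By Lemma 4 there is at most one such vertex, and by Lemma 3 it accounts for fewer than $m/2$ blocks. For any other block whose patches are all stored by vertices of $U$, two vertices of $U$ hold $b_j$. By Lemma 4 there are at most $|U|^2$ such blocks.

Since $m>20t^2$, some unchosen block has a patch stored by no vertex of $U$. At most $6tk<n$ of its spokes at $b_j$ meet $U$, so we can continue. In particular, $B$ has at least six vertices.

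**2. Blocks with disjoint locations.** For $i=1,2,3$, let $R_{ij}$ consist of the chosen spoke at $b_j$ and the two added terminals of the gadget on $a_ib_j$. These five terminals sum to $a_i$. The three sets of block $j$ contain nine terminals in total.

Call the sum over a nonempty proper subset of some $R_{ij}$ a *fragment* of block $j$. A fragment is nonconstant even when $a_1,a_2,a_3$ are fixed. If it splits the spoke, apply (2) to the spoke. Otherwise, apply (2) to the gadget on $a_ib_j$. Blocks vary independently given $a_1,a_2,a_3$, so
$$\text{fragments of $\ell$ different blocks take all $2^\ell$ joint values.}\tag{5}$$

Let $W_j$ be the set of locations of the nine terminals and of $a_1,a_2,a_3$. Then $|W_j|\le12$. By the sunflower lemma [18], we can choose $t$ so that some 1700 of these sets have the same pairwise intersection $Y$. The set $Y$ contains the locations of $a_1,a_2,a_3$. The sets $P_j=W_j\setminus Y$ are disjoint and have size at most 9. Discard the at most 12 blocks whose spokes meet $Y$.

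Suppose some $R_{ij}$ has a terminal in $Y$. Its terminals in $P_j$ then sum to a fragment. By Lemma 5(2), applied to $R_{ij}\cup\{a_i\}$, this fragment lies in $\Lambda(Y)\cap\Lambda(P_j)$. Since $2^{200}>2(72\cdot200)^{12}$, Lemma 6 and (5) show that fewer than 200 blocks are of this kind. Discard them too. At least 1489 blocks remain, each with all nine terminals in $P_j$.

**3. Connecting each block.** For $w\in P_j$, Lemma 5(2) gives a set $Q_{iw}\subseteq\Phi(w)$ that expresses the sum of the terminals of $R_{ij}$ at $w$. Then $\sum_{w\in P_j}Q_{iw}$ expresses $a_i$. By Lemma 5(1), this sum has at most two possible values for each $i$. We can therefore keep at least 181 blocks for which
$$\sum_{w\in P_j}Q_{iw}=Q_i\qquad(i=1,2,3),\tag{6}$$
where $Q_i$ does not depend on $j$.

Put $K_0=Q_1\cup Q_2\cup Q_3$. Its bits determine $a_1,a_2,a_3$, so $|K_0|\ge3$. Each face of $K_0$ touches every remaining $P_j$, so it is not a digon. Comparing two of the sets $P_j$ gives $|K_0|\le2\cdot9^2=162$.

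Let $K\supseteq K_0$ be a set of faces. Join two vertices of $P_j$ if they share a face outside $K$. For each component $C$ of this graph, (6) implies
$$\sum_{w\in C}Q_{iw}\subseteq K.$$
If the graph is disconnected, some $R_{ij}$ meets two components, because the three sets share the spoke. Some fragment of block $j$ is then a function of the bits in $K$. By (5), this happens for at most $|K|$ blocks.

Start with $K=K_0$. Choose a block whose graph is connected, and add to $K$ at most eight faces that connect it. Do this three times, with different blocks. It is possible because $|K|\le178$ before each choice.

We obtain three disjoint connected subgraphs of the vertex–face incidence graph of $B$. Each avoids $K_0$ and is adjacent to every face of $K_0$. With three faces of $K_0$, they form a $K_{33}$ minor of a planar graph. This contradiction refutes (3) and proves Theorem 1. ∎

## 3 Application: planar representation of $K_5$-free models

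An ordering $v_1,\dots,v_N$ has *width* at most $r$ if, for every $j$, at most $r$ of the first $j$ vertices have a neighbor among the others.

**Lemma 7.** *A zero-field model whose graph has an ordering of width $r$ is represented by a planar graph with $O(N4^r)$ vertices.*

*Proof.* Condition on $x_{v_1}=+1$. Let $z_j$ record $x_{v_j}$ and the spins of those among $v_1,\dots,v_j$ that have a neighbor after $v_j$. After padding, $(z_j)$ is a Markov chain on $L=2^{r+1}$ states with a fixed initial state. Number the states so that $x_{v_j}=+1$ exactly when $z_j\le L/2$.

Start with a path on vertices $0,\dots,2L$ and join its ends by an edge drawn below it. A *gate* takes consecutive vertices $u,w,v$ of the current path, adds a vertex $w'$ above them and adjacent to all three, and reroutes the path through $w'$. Gates preserve planarity.

A *wall* is a path edge whose spins disagree. Let $\eta=1$ if the two ends agree, and $\eta=0$ otherwise. Multiply the weight of a configuration by $e^{-\lambda D}$, where
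$$D=\sum_{\text{successive paths}}(\text{number of walls}+2\eta-1).$$
This is a zero-field interaction. As $\lambda\to\infty$, only configurations with exactly one wall on every path survive.

At a gate, give disagreement on $uw,wv,uw',w'v,ww'$ the positive factors $\alpha_1,\alpha_2,\alpha'_1,\alpha'_2,\theta$. A wall elsewhere is unaffected. A wall on one of the two edges at $w$ passes to the new path with weights
$$\begin{pmatrix}\alpha_1\alpha'_1&\theta\alpha_1\alpha'_2\\ \theta\alpha_2\alpha'_1&\alpha_2\alpha'_2\end{pmatrix}.$$
Every positive $2\times2$ matrix has this form. A further limit gives every nonnegative matrix, provided the total weight stays positive. In particular, diagonal gates can forbid wall positions, which lets us set the initial state.

To perform a transition with probabilities $\pi_{ih}$, regard the first $L$ positions as inputs and the last $L$ as initially empty outputs. Move each output leftward past all the inputs by adjacent exchanges. When output $h$ passes input $i$, use the gate
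$$\begin{pmatrix}\pi_{ih}&1\\1&0\end{pmatrix}.$$
Then forbid the last $L$ positions. A wall starting at position $i$ ends at position $h$ with weight exactly $\pi_{ih}$. Each transition uses $O(L^2)$ gates.

Identify $v_1$ with the right end of the path. For $j\ge2$, identify $v_j$ with vertex number $L/2$ of the path just after the transition to $z_j$. This vertex is created during that transition, and it agrees with the right end exactly when $z_j\le L/2$. Both distributions are invariant under a global flip, so the limiting marginal is (1). ∎

For example, listing the three-vertex side first gives $K_{3,m}$ width 3. Its models thus have planar representations of linear size, although their genus is unbounded.

**Theorem 3.** *Among $K_5$-free zero-field models on $N$ spins, the largest size of a smallest planar representation is $2^{\Theta(\sqrt N)}$. The same holds among models with a $c$-nice decomposition, and for pair-glued representations in place of planar ones.*

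*Proof.* Theorem 1 gives the lower bound. Graphs with a $c$-nice decomposition exclude $K_{\max(c,4)+1}$ as a minor. Graphs excluding a fixed minor have balanced separators of size $O(\sqrt N)$ [19]. Listing a separator first and recursing on the two sides gives an ordering of width $O(\sqrt N)$. Now apply Lemma 7. ∎

## 4 Conclusion

The $K_5$-free models of [4] admit the same $O(N^{3/2})$ inference and sampling bounds as planar models, yet they can describe a distribution exponentially more compactly. Hidden spins and gluing along pairs do not close this gap. A constant number of planar components sharing one triple of vertices already produces it.

## Appendix A: Proof for Lemma 2

Let $G'$ be the pair-glued graph. Call a terminal set $T$ a *2-side* if $G'$ is a union of two subgraphs with at most two common vertices, one containing $T$ and the other containing its complement.

Ground states that agree on the common vertices can be spliced. Hence a function determined both by $T$ and by its complement depends only on the spins of those vertices. It follows that $T$ is thin, and that at most two core spins are poles of patches stored on both sides. Since $K_{3,m}$ is 3-connected, $T$ stores either at most one patch or at least $3m-1$. In the first case, call $T$ *small*.

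A 2-side that is a union of two small sets is itself small. Indeed, if neither set stores a given patch, their union meets at most $4k<n-2k$ of its spokes at a pole. So the union stores at most two patches.

For each edge of the decomposition tree, the terminals on its two sides, outside the attachment set, form disjoint 2-sides. At least one is small. Orient the edge away from a small side, and take a node with no outgoing edge. Let $H$ be its subgraph, with attachment pairs joined by edges. Each branch at this node has a small set of terminals outside $H$.

For any $a,b\in V(H)$, consider a union of such sets from branches attached within $\{a,b\}$, possibly together with $a$ or $b$ if they are terminals. It is a 2-side. Adding one member at a time shows that it is small.

If $H$ had at most $c$ vertices, at most $c^2$ small sets would cover all terminals. Some patch would be stored by none of them, giving $n\le2kc^2$, contrary to (3). So $H$ is planar and has at least four vertices. Triangulate it with zero interactions.

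Maximizing over the interior of a branch contributes a constant and an interaction on its attachment pair. The ground states of $G'$ therefore restrict exactly to the ground states of a zero-field model on $H$. Given such a state, the branches are completed independently.

Let $F$ be the expanded dual of $H$, obtained by replacing each vertex of the dual graph by a triangle. It is 2-connected and has $9|V(H)|-18$ edges. Its perfect matchings correspond to configurations on $H$ up to a flip, with the dual edge $e^*$ matched exactly when the ends of $e$ agree [3, Section 4]. Give $e^*$ twice the interaction of $e$ as its weight, and give the other edges weight zero. Let $M_0$ consist of all dual edges. Maximum-weight matchings then correspond to ground states, and the spins of $H$ are face bits as in (4).

Assign each branch to an edge $ab$ of $H$ containing its attachment set. Assign each terminal of $H$ to an incident edge. Locate all terminals assigned to $ab$ at one end $v$ of $(ab)^*$, and take $f_v=a$. The matched edge at $v$ tells whether $a$ and $b$ agree. This determines the possible values of these terminals relative to $a$, which defines $A_{v,e}$. The terminals at $v$ form a small set, as shown above. ∎

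## Appendix B: Proof for Lemma 3

Call a piece *light* if it stores fewer than half of the patches. Since $3m$ is odd, either a piece or its complement is light. Single vertices are light by Lemma 2. Choose a partition of $V(F)$ into the fewest possible light pieces.

Pieces have odd size, so their number is even. It is not two, since complementary pieces together store every patch. Suppose it is at least six. No piece is a union of at least three parts with at least three parts left over. Otherwise we could merge it or its complement into one light part.

Let $B^\circ$ be $B$ with the unused edges between parts restored. It is 2-connected, because the complement of each part is connected.

Suppose $B$ is disconnected. Group its components into two sets $C,C'$, each connected in $B^\circ$, with $|C'|\ge4$. Some $w\in C'$ is adjacent to $C$ in $B^\circ$ and leaves $B^\circ[C']-w$ connected. If $B^\circ[C']$ has a cut vertex, such a $w$ exists in one of its end-blocks, by the 2-connectivity of $B^\circ$. Otherwise any neighbor of $C$ will do. Then $C'\setminus\{w\}$ is a piece of the excluded kind. So $B$ is connected.

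Now let $U\subseteq V(B)$ be tight. Every matching leaves each odd component of $B[U]$. So there is exactly one odd component, and no edge of $B$ leaves an even one. Since $B$ is connected, $B[U]$ is connected. The same holds for the complement, so $U$ is a piece. Consequently, no set $U$ with $3\le|U|\le|V(B)|-3$ is tight.

Give each edge of $B$ its weight in $F$, plus the maximum weights of matchings that complete it inside its two end pieces. The images of $\mathcal M$ are exactly the maximum-weight perfect matchings of $B$. They are therefore the vertices of a face of its perfect matching polytope.

By Edmonds' theorem [20], this polytope is defined by the degree equations, nonnegativity, and the requirement that edges leaving each odd set have total value at least one. Every edge of $B$ is used, and the only tight odd sets are single vertices and their complements. So the face is the whole polytope. Thus every perfect matching of $B$ is an image of one in $\mathcal M$, and $B$ is a brick or a brace. ∎

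## Appendix C: Future Work

Two questions remain open.

1. Theorem 1 concerns exact representation and arbitrarily accurate approximation at a given size. It gives no lower bound for a fixed total variation error. That would seem to require a version of Theorem 2 for nearly tight cuts.
2. The threshold for $\beta$ comes from compactness and depends on $N$, and the constant $m$ is very large. We do not know whether the separation holds at a fixed temperature, or already for $m=3$.
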